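# Memory hidden between stations: strong mixing of space-time extremes

Claude

*Autonomous unpublished manuscript*

### Abstract

Asymptotic theory for space-time extremes usually rests on strong mixing in time, a condition that Huser and Davison (2012) impose on each monitoring station separately. This paper asks whether the network of stations is then mixing too. For a max-stable model in which storms travel unchanged between two stations with a random delay, each station being independent in time, we give a necessary and sufficient condition for joint strong mixing that covers every delay distribution. If a delay $\ell$ has probability of order $\ell^{-1-\gamma}$, strong mixing holds exactly when $\gamma>(\sqrt5-1)/2$, whereas absolute regularity requires $\gamma>1$, and we find the exact order of both coefficients. Slowly varying tails restore strong mixing. For stationary max-stable networks whose stations are each independent in time and each have a nugget, joint mixing is automatic for up to three stations, but not for four. Nevertheless, the station-wise mixing rate and moment condition of Huser and Davison do imply a central limit theorem for the pairwise score.

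**Keywords:** Absolute regularity; Composite likelihood; Max-stable process; Poisson process; Random set; Strong mixing.

## 1 Introduction

Max-stable processes describe extremes as the pointwise maximum of a Poisson collection of storms (de Haan, 1984; Schlather, 2002). Huser and Davison (2012) let the storms move, and fit the resulting model to hourly rainfall by pairwise likelihood. Their asymptotic theory assumes that the series at each station is strongly mixing, or $\alpha$-mixing. The score combines several stations, however, so their proof uses mixing of the stations jointly. Their data suggest why the distinction might matter: storms take time to travel, and dependence between two stations often peaks at a positive lag. Can a max-stable network have a long memory that no single station reveals?

For arbitrary processes the answer is trivially yes: pair a sequence of independent signs with the same sequence multiplied by one further random sign. Max-stable processes are more rigid, and the existing theory does not settle the question. Stoev (2008) and Kabluchko and Schlather (2010) characterize mixing in the ergodic-theoretic sense. For strong mixing the standard tool is the bound of Dombry and Eyi-Minko (2012) on the larger $\beta$-mixing coefficient, used by Davis et al. (2013), Buhl et al. (2019) and Koch et al. (2019). It is only a sufficient condition, and both Dombry and Eyi-Minko (2012, Remark 3.1) and Dombry and Kabluchko (2018) point out the lack of lower bounds. For Gaussian sequences, $\alpha$- and $\beta$-mixing have different exact characterizations (Helson and Sarason, 1967; Ibragimov and Rozanov, 1978). We know of no such result for a max-stable family in which the two notions differ. This paper gives one, with matching upper and lower bounds for $\alpha$-mixing coefficients that do not pass through $\beta$-mixing.

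Section 2 introduces a random set model for travelling storms, and Section 3 determines when it is mixing. Section 4 treats other networks. Section 5 shows that the central limit theorem survives the failure of mixing, and Section 6 contains some discussion. The proofs are in the Appendix.

## 2 Space-time max-stable processes

### 2.1 Storms and mixing coefficients

Throughout, $Z(t)=\{Z_1(t),\ldots,Z_S(t)\}$, $t\in\mathbb Z$, is a max-stable process with unit Fréchet margins, observed at $S$ stations and stationary in time. It can be written as
$$Z_s(t)=\max_{\phi\in\Pi}\phi_s(t),$$
where the storms $\phi$ form a Poisson process $\Pi$ of non-negative functions. Its intensity $\mu$ is invariant under time shifts and homogeneous of order $-1$, and $\mu\{\phi_s(t)>z\}=1/z$. The pairwise extremal coefficients are $2-\chi_{ss'}(h)$, where
$$\chi_{ss'}(h)=\mu\{\phi_s(0)>1,\ \phi_{s'}(h)>1\}.$$

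For $n\ge1$, call $\{Z(t):t\le0\}$ the past and $\{Z(t):t\ge n\}$ the future. Let
$$\alpha(n)=\sup|\Pr(A\cap B)-\Pr(A)\Pr(B)|\le 1/4,$$
the supremum being over past events $A$ and future events $B$. Let $\beta(n)$ be the total variation distance between the joint law of past and future and the product of their laws. The process is $\alpha$-mixing if $\alpha(n)\to0$, and $\beta$-mixing, or absolutely regular, if $\beta(n)\to0$; see Bradley (2007). We write $\alpha_s(n)$ for the coefficient of station $s$ alone. Corollary 2.2 of Dombry and Eyi-Minko (2012) gives
$$2\alpha(n)\le\beta(n)\le4\sum_{s,s'}\ \sum_{t\le0,\ t'\ge n}\chi_{ss'}(t'-t).\tag{1}$$

### 2.2 A delay model

Let $L$ be a positive integer random variable, with $p_\ell=\Pr(L=\ell)$ and $\bar F(m)=\Pr(L>m)$. Take Poisson points $(i,\ell,\xi)$ in $\mathbb Z\times\{1,2,\ldots\}\times(0,\infty)$ with intensity $p_\ell\,\xi^{-2}d\xi$. Each is a storm of height $\xi$ that hits station 1 at time $i$ and station 2 at time $i+\ell$, so that
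$$Z_1(t)=\max\{\xi:i=t\},\qquad Z_2(t)=\max\{\xi:i+\ell=t\}.\tag{2}$$
This is a random set model whose sets have two points. On the exponential scale it is a shock model of the type of Marshall and Olkin (1967).

Each station records independent unit Fréchet variables, so $\alpha_1(n)=\alpha_2(n)=0$ for all $n$. The dependence lies between the stations, with $\chi_{12}(h)=p_h$.

## 3 Mixing of the delay model

### 3.1 A necessary and sufficient condition

For $u>0$ and $0<\epsilon<1$, define
$$\psi(u)=\sum_{\ell\ge1}\min(1,p_\ell/u),\qquad M_\epsilon=\{m\ge1:\bar F(2m)<(1-\epsilon)\bar F(m)\}.$$
The function $\psi$ is a smoothed count of the delays whose probability is at least $u$. The set $M_\epsilon$ contains the time scales on which an appreciable fraction of the storms still in transit arrive.

**Theorem 1.** *For any distribution of $L$, the process (2) is $\alpha$-mixing if and only if*
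$$\sum_{m\in M_\epsilon}\frac{\bar F(m)}{\psi\{\bar F(m)\}}<\infty\qquad\text{for every }\epsilon\in(0,1).\tag{3}$$
*It is $\beta$-mixing if and only if $\mathrm E(L)<\infty$. More precisely, with $\nu_n=\mathrm E(L-n+1)_+$,*
$$\tfrac18\min(1,\nu_n)\le\beta(n)\le\min(1,4\nu_n).\tag{4}$$

### 3.2 Power-law delays

We write $\asymp$ when the ratio of two quantities is eventually bounded away from zero and infinity.

**Theorem 2.** *Suppose that $p_\ell\asymp\ell^{-1-\gamma}$ for some $\gamma>0$, and let*
$$\kappa=\frac{\gamma^2+\gamma-1}{\gamma+2}.$$
*Then the process (2) satisfies*
$$\alpha(n)\asymp\min(1,n^{-\kappa}),\qquad\beta(n)\asymp\min(1,n^{1-\gamma}).$$
*In particular, it is $\alpha$-mixing if and only if $\gamma>(\sqrt5-1)/2$.*

For example, if the stations are a unit distance apart and $L=\lceil1/V\rceil$, where the speed $V$ is uniform on $(0,1)$, then $\gamma=1$. The bound (1) is then infinite and the process is not absolutely regular, yet $\alpha(n)\asymp n^{-1/3}$.

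The following heuristic explains the exponent. An observer of the past sees a large value at station 1 that has not reappeared at station 2. Either the storm is still in transit, or it arrived and was hidden by a larger one. Among storms higher than $1/y$ in a window of length $n$, about $n^{1-\gamma}y$ are in transit. Larger values at station 2 are typically $1/y$ time units apart, so after discarding cases with an obvious hiding place, about $ny^{2+\gamma}$ hidden storms remain. Choosing $y$ to make this number of order one leaves a signal of order $n^{-\kappa}$.

Theorem 1 has two further consequences.

First, mixing is not monotone in the heaviness of the tail. If $\bar F(2m)/\bar F(m)\to1$, every $M_\epsilon$ is finite and the process is $\alpha$-mixing. Thus mixing holds for $\gamma>0.618\ldots$, fails for smaller $\gamma>0$, and returns for slowly varying tails.

Second, the order of the tail does not decide the matter. If $\Pr(L=2^k)\propto2^{-k\gamma}$, then again $\bar F(m)\asymp m^{-\gamma}$, but $\psi(u)\asymp\log(1/u)$ as $u\to0$. Condition (3) then holds only for $\gamma>1$.

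## 4 Other networks

In model (2), every storm visits both stations. Say that station $s$ has a *nugget* if storms that hit it once, and hit nothing else, occur at a positive rate:
$$c_s=\mu\{\phi_s(0)>1,\ \phi=0\text{ at all other space-time points}\}>0.$$
A nugget can restore mixing, but only in small networks.

To see this, let $Z^*$ be the analogue of (2) for four equally spaced stations, in which the storm $(i,\ell,\xi)$ has height $\xi$ at station $s$ at time $i+(s-1)\ell$.

**Theorem 3.** *(i) Let $Z$ be any process as in Section 2.1 with $S\le3$. If each station is independent in time and has a nugget, then $Z$ is $\alpha$-mixing.*

*(ii) Let $Z^0$ be a jointly $m$-dependent process as in Section 2.1 with $S=4$, independent of $Z^*$, and let $0<w\le1$. If $\mathrm E(L)=\infty$, then every station of $Z=\max\{(1-w)Z^0,wZ^*\}$ is $m$-dependent, but $\alpha(n)=1/4$ for all $n$.*

Taking $w<1$ and all the variables $Z^0_s(t)$ independent shows that (i) fails for $S=4$. Part (ii) also shows that an arbitrarily small proportion of slow storms can destroy the mixing of any finite-range model on four stations.

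These examples have exact ties between stations, but ties are not needed for mixing to fail.

**Proposition 4.** *In model (2), multiply the height of each storm at station 2 by an independent uniform variable on $[1/2,3/2]$, and let $\Pr(L=8^k)=2^{-k}$, $k\ge1$. Then each station is independent in time and all bivariate distributions have densities, but $\alpha(n)\ge1/40$ for all $n$.*

## 5 Inference

Station-wise mixing therefore cannot be converted into joint mixing. The limit theorem for which it was wanted is nevertheless true. Let
$$N_s(\phi)=\#\{t:\phi_s(t)>1\}$$
be the number of exceedances that a storm produces at station $s$.

**Theorem 5.** *Let $Z$ be as in Section 2.1, let $\delta>0$ and $q=(2+\delta)/\delta$, and suppose that*
$$C_s=\int_{\{\phi_s(0)>1\}}N_s(\phi)^q\,\mu(d\phi)<\infty,\qquad s=1,\ldots,S.\tag{5}$$
*Then $Z$ is ergodic. If $U_t=U\{Z(t),\ldots,Z(t+K)\}$, with $K$ fixed, $U$ measurable and $\mathrm E|U_0|^{2+\delta}<\infty$, then $T^{-1}\operatorname{var}(\sum_{t=1}^TU_t)\to\sigma^2\in[0,\infty)$ and*
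$$T^{-1/2}\sum_{t=1}^T(U_t-\mathrm EU_t)\ \xrightarrow{D}\ \mathcal N(0,\sigma^2).$$
*Condition (5) holds if $\sum_n\alpha_s(n)^{\delta/(2+\delta)}<\infty$ for each $s$.*

The last condition is the one assumed by Huser and Davison (2012, Theorem 1). Their proof has two probabilistic steps: a central limit theorem for the score, and a law of large numbers for the observed information. Theorem 5 supplies both under their station-wise assumption. Their Taylor expansion of the score is unaffected, and we do not re-examine it.

The central limit theorems of Dombry and Eyi-Minko (2012) and Koch et al. (2019) require dependence to decay at a prescribed rate with the lag. Condition (5) restricts only the number of exceedances at each station. It places no restriction on their timing, or on dependence between stations. It holds in (2) for every delay distribution.

## 6 Discussion

A max-stable network can fail to be strongly mixing although every station is independent in time. In the delay model, mixing depends on whether an observer can distinguish storms in transit from storms that have been hidden. Extremal coefficient bounds such as (1) count all storms in transit, and so cannot locate the threshold.

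The model actually fitted by Huser and Davison is not affected. Its storm durations $D$ are gamma distributed and independent of the radii, so $\chi_{ss'}(h)\le\mathrm E(D-|h|)_+/\mathrm E(D)$, and (1) gives joint mixing at a geometric rate.

Our criterion is complete for model (2) only. We have not found the corresponding criterion when storms change height as they travel, as in Proposition 4, or for general random sets.

## References

Bradley, R. C. (2007) *Introduction to Strong Mixing Conditions*. Kendrick Press.

Buhl, S., Davis, R. A., Klüppelberg, C. and Steinkohl, C. (2019) Semiparametric estimation for isotropic max-stable space-time processes. *Bernoulli* **25**.

Burton, R. M., Dabrowski, A. R. and Dehling, H. (1986) An invariance principle for weakly associated random vectors. *Stoch. Process. Appl.* **23**.

Chang, Y. and Chen, Q. (2024) On the maximal correlation of some stochastic processes. arXiv preprint.

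Davis, R. A., Klüppelberg, C. and Steinkohl, C. (2013) Statistical inference for max-stable processes in space and time. *J. R. Statist. Soc. B* **75**.

de Haan, L. (1984) A spectral representation for max-stable processes. *Ann. Probab.* **12**.

Dombry, C. and Eyi-Minko, F. (2012) Strong mixing properties of max-infinitely divisible random fields. *Stoch. Process. Appl.* **122**.

Dombry, C. and Kabluchko, Z. (2018) Random tessellations associated with max-stable random fields. *Bernoulli* **24**.

Helson, H. and Sarason, D. (1967) Past and future. *Math. Scand.* **21**.

Huser, R. and Davison, A. C. (2012) Space-time modelling of extreme events. arXiv:1201.3245.

Ibragimov, I. A. and Rozanov, Y. A. (1978) *Gaussian Random Processes*. Springer.

Kabluchko, Z. and Schlather, M. (2010) Ergodic properties of max-infinitely divisible processes. *Stoch. Process. Appl.* **120**.

Koch, E., Dombry, C. and Robert, C. Y. (2019) A central limit theorem for functions of stationary max-stable random fields on $\mathbb R^d$. *Stoch. Process. Appl.* **129**.

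Last, G. and Penrose, M. D. (2011) Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Relat. Fields* **150**.

Marshall, A. W. and Olkin, I. (1967) A multivariate exponential distribution. *J. Am. Statist. Ass.* **62**.

Newman, C. M. (1980) Normal fluctuations and the FKG inequalities. *Commun. Math. Phys.* **74**.

Schlather, M. (2002) Models for stationary max-stable random fields. *Extremes* **5**.

Stoev, S. A. (2008) On the ergodicity and mixing of max-stable processes. *Stoch. Process. Appl.* **118**.

## Appendix

We use the following facts about a Poisson process $\Pi$ with $\sigma$-finite intensity $\Lambda$, all found in Last and Penrose (2011). Write $D_xf=f(\Pi+\delta_x)-f(\Pi)$, and let $f$ and $g$ be square integrable.

- Mecke's formula: $\mathrm E\sum_{x\in\Pi}H(\Pi,x)=\mathrm E\int H(\Pi+\delta_x,x)\Lambda(dx)$ for $H\ge0$.
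- The Poincaré inequality: $\operatorname{var}f\le\mathrm E\int(D_xf)^2\Lambda(dx)$.
- The Harris–FKG inequality: increasing functions of $\Pi$ are non-negatively correlated.
- Their Theorem 1.5. Suppose that the points have the form $(x,y)$, and that $\Lambda$ is a product measure whose second factor is Lebesgue measure on an interval. If $\mathcal G_y$ is generated by the points with second coordinate below $y$, then
$$\operatorname{cov}(f,g)=\mathrm E\int\mathrm E(D_{x,y}f\mid\mathcal G_y)\,\mathrm E(D_{x,y}g\mid\mathcal G_y)\,\Lambda(dx,dy).\tag{6}$$

### A Proofs of Theorems 1 and 2

#### A.1 Revealing the storms in order of height

Give each storm the *level* $y=1/\xi$. The storms are then Poisson points $(i,j,y)$, where $j=i+\ell$, with intensity $p_{j-i}\,dy$. The variable $Y_s(t)=1/Z_s(t)$ is the lowest level of a storm hitting $(s,t)$. For each $s$, these variables are independent standard exponentials.

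The reflection $t\mapsto n-t$, combined with exchange of the stations, preserves the law of the process and exchanges past and future. Primes denote the mirror images of quantities defined for the past.

Let $f$ be the indicator of a past event and $g$ that of a future event. For $a\ge0$, let $f^{a,y}$ be the value of $f$ when $Y_1(-a)$ is replaced by $\min\{Y_1(-a),y\}$, and put
$$h_y(a)=\mathrm E(f^{a,y}-f\mid\mathcal G_y).$$
Then $|h_y(a)|\le1$, and $h_y(a)=0$ if $Y_1(-a)<y$. Define $h'_y(b)$ in the same way from $g$ and $Y_2(n+b)$.

Adding a storm can change both $f$ and $g$ only if $i=-a\le0$ and $j=n+b\ge n$. Hence (6) becomes
$$\operatorname{cov}(f,g)=\mathrm E\int_0^\infty\sum_{a,b\ge0}p_{a+b+n}\,h_y(a)h'_y(b)\,dy.\tag{7}$$

Adding $(-a,j,y)$ changes $f$ to $f^{a,y}$ whenever $j>0$, and also whenever $Y_2(j)<y$. The total rate of such storms is the $\mathcal G_y$-measurable variable
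$$\lambda_y(a)=\bar F(a)+r_y(a),\qquad r_y(a)=\sum_{\ell\le a}p_\ell\,1\{Y_2(\ell-a)<y\}.$$
Applying (6) to $\operatorname{var}f$ and keeping only these storms gives
$$\mathrm E\int_0^\infty\sum_{a\ge0}\lambda_y(a)h_y(a)^2\,dy\le\operatorname{var}f\le\tfrac14.\tag{8}$$

Note that $\psi$ is non-increasing, that $u\psi(u)$ is non-decreasing, and that $\psi(u)\ge1$ for $u\le1$.

**Lemma 6.** *For $a\ge0$ and $u,y>0$, we have $\Pr\{r_y(a)>u\}\le y\psi(u)$. Moreover,*
$$\int_0^\infty\Pr\{\lambda_y(a)<u,\ Y_1(-a)\ge y\}\,dy\le\min\{1,11/\psi(u)\}.$$

*Proof.* Let $w_\ell=\min(1,p_\ell/u)$ and $R=\sum_{\ell\ge1}w_\ell1\{Y_2(\ell-a)<y\}$. If $r_y(a)>u$, then $R\ge1$. Since $\mathrm ER\le y\psi(u)$, the first claim follows.

Since $uR\le\lambda_y(a)$, the event $\lambda_y(a)<u$ implies $R<1$. Put $c=1-e^{-1}$, so that $1-e^{-w_\ell}\ge cw_\ell$. By independence,
$$\Pr(R<1)\le e\,\mathrm E(e^{-R})\le\exp\{1-c(1-e^{-y})\psi(u)\}.$$
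The integrand is at most $e^{-y}$, which gives the bound $1$. It is also at most the geometric mean of $e^{-y}$ and the last display. Substituting $v=1-e^{-y/2}\le1-e^{-y}$ bounds the integral by
$$2e^{1/2}\int_0^1e^{-cv\psi(u)/2}\,dv\le\frac{4e^{1/2}}{c\,\psi(u)}\le\frac{11}{\psi(u)}.\qquad\square$$

#### A.2 Upper bounds

Given $\epsilon\in(0,1)$ and numbers $v_a\ge0$, call $(a,y)$ *exposed* if $\lambda_y(a)<v_a/\epsilon$ and $Y_1(-a)\ge y$. If $(a,y)$ is not exposed, then $v_ah_y(a)^2\le\epsilon\lambda_y(a)h_y(a)^2$. Thus (8) gives
$$\mathrm E\int_0^\infty\sum_av_ah_y(a)^2\,1\{(a,y)\text{ not exposed}\}\,dy\le\epsilon/4.\tag{9}$$
Lemma 6 bounds the expected length of the set of levels at which $a$ is exposed. Terms with $v_a=0$ are omitted below.

First take $v_a=\sum_{b\ge0}p_{a+b+n}=\bar F(a+n-1)$, and use $|hh'|\le(h^2+h'^2)/2$ in (7). By (9), Lemma 6 and symmetry,
$$\alpha(n)\le\frac\epsilon4+\sum_{m\ge n-1}\bar F(m)\min\left[1,\frac{11}{\psi\{\bar F(m)/\epsilon\}}\right].\tag{10}$$

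Next let $n\ge2$, and consider the absolute values of the terms of (7) with $b\le a$. Take $v_a=\sum_{b\le a}p_{a+b+n}$. With $m=a+n-1$, we have $v_a\le\bar F(m)-\bar F(2m)$.

For the non-exposed terms, use the Cauchy–Schwarz inequality, (9), the bound $\sum_ap_{a+b+n}\le\bar F(b)\le\lambda'_y(b)$, and the mirror image of (8). These terms contribute at most $\epsilon^{1/2}/4$.

If $(a,y)$ is exposed, then $\bar F(m)\le\bar F(a)\le\lambda_y(a)<v_a/\epsilon$, so $m\in M_\epsilon$. By Lemma 6, the exposed terms with this value of $a$ contribute at most
$$\frac{11v_a}{\psi(v_a/\epsilon)}\le\frac{11\bar F(m)}{\epsilon\,\psi\{\bar F(m)\}}.$$

The terms with $a\le b$ are symmetric, so
$$\alpha(n)\le\frac{\epsilon^{1/2}}2+\frac{22}\epsilon\sum_{m\in M_\epsilon,\ m\ge n-1}\frac{\bar F(m)}{\psi\{\bar F(m)\}}.$$
Letting $n\to\infty$ and then $\epsilon\to0$ shows that (3) implies $\alpha$-mixing.

#### A.3 A lower bound

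**Lemma 7.** *For $a\ge0$, let $u_a\in(0,1]$ and $y_a\ge0$, with finitely many $y_a$ non-zero. Suppose that*
$$\max_a y_a\psi(u_a)\le\tfrac1{16},\qquad\sum_ay_a\{\bar F(a)+u_a\}\le\tfrac1{16}.$$
*Then, for every $n\ge1$,*
$$\alpha(n)\ge\tfrac12\sum_{a,b\ge0}p_{a+b+n}\min(y_a,y_b).$$

*Proof.* Say that $a$ is *flagged* if the level $x=Y_1(-a)$ satisfies
$$x<y_a,\qquad r_x(a)\le u_a,\qquad Y_2(j)\ne x\ \text{ for all }j\le0.$$
This is a past event. Let $f$ indicate that some $a$ is flagged, and let $g$ be its mirror image.

If $a$ is flagged, the storm $(-a,j,x)$ attaining $Y_1(-a)$ has either $j>0$ or $Y_2(j)<x$. Mecke's formula therefore gives
$$\Pr(a\text{ is flagged})\le\int_0^{y_a}\mathrm E\big[\lambda_y(a)1\{r_y(a)\le u_a\}\big]\,dy\le y_a\{\bar F(a)+u_a\}.$$
Hence $\mathrm Ef\le1/16$.

Changing $Y_1(-a)$ does not affect whether any other index is flagged. It follows that $h_y(a)=0$ for $y\ge y_a$.

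Now fix $y<y_a$. Almost surely, $f^{a,y}=1$ on the event $\{Y_1(-a)\ge y,\ r_y(a)\le u_a\}$. By Lemma 6,
$$\mathrm Eh_y(a)=\mathrm Ef^{a,y}-\mathrm Ef\ge1-y_a-y_a\psi(u_a)-\tfrac1{16}\ge\tfrac{13}{16}.$$
Since $h,h'\le1$, we have $hh'\ge h+h'-1$. Thus $\mathrm E\{h_y(a)h'_y(b)\}\ge5/8$ for $y<\min(y_a,y_b)$, and the product vanishes for all other $y$. The result follows from (7). $\square$

#### A.4 Necessity of (3)

Suppose that the series in (3) diverges for some $\epsilon$. Since $M_\epsilon$ grows as $\epsilon$ decreases, we may assume $\epsilon\le1/2$. For $k\ge0$ put $F_k=\bar F(2^k)$, and let
$$\mathcal J=\{k:F_{k+2}<(1-\epsilon)F_k\},\qquad t_k=2^kF_k/\psi(F_k)\quad(k\in\mathcal J).$$
If $M_\epsilon$ meets $[2^k,2^{k+1})$, then $k\in\mathcal J$. As $u/\psi(u)$ is increasing, $\sum_{\mathcal J}t_k=\infty$.

If $k\in\mathcal J$, $k\ge2$ and $F_{k-2}>8F_k$, then $k-2\in\mathcal J$ and $t_{k-2}\ge2t_k$. Iterating, each $k\in\mathcal J$ leads after some $j\ge0$ steps to an index $k'=k-2j\in\mathcal J$ that satisfies $k'<2$ or $F_{k'-2}\le8F_{k'}$, and $t_k\le2^{-j}t_{k'}$. Hence $\sum t_k$ still diverges over those $k\in\mathcal J$ for which $k\ge2$ and $F_{k-2}\le8F_k$.

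Fix $n$. Choose a finite set $\mathcal J'$ of these indices, all congruent modulo 5, such that $2^{k-2}\ge n$ for $k\in\mathcal J'$ and $\sum_{\mathcal J'}t_k\ge1$. Define $\theta\in(0,1)$ by $\theta\sum_{\mathcal J'}t_k=1/36$.

The integer intervals $I_k=[2^{k-2},2^{k+2}]$, $k\in\mathcal J'$, are disjoint. Set
$$u_a=F_k,\qquad y_a=\frac{\theta}{16\psi(F_k)},\qquad a\in I_k,$$
and put $u_a=1$, $y_a=0$ elsewhere. Since $|I_k|\le2^{k+2}$ and $\bar F(a)\le8F_k$ on $I_k$,
$$\sum_ay_a\{\bar F(a)+u_a\}\le\frac{36\,\theta}{16}\sum_{\mathcal J'}t_k=\frac1{16},$$
so Lemma 7 applies.

If $2^k<\ell\le2^{k+2}$ and $2^{k-2}\le a\le2^{k-1}$, then $b=\ell-n-a$ lies in $I_k$. These delays have total probability $F_k-F_{k+2}>\epsilon F_k$. Therefore
$$\alpha(n)\ge\frac12\sum_{k\in\mathcal J'}2^{k-2}\,\epsilon F_k\,\frac{\theta}{16\psi(F_k)}=\frac{\epsilon}{4608}.$$
This holds for every $n$, so the process is not $\alpha$-mixing.

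#### A.5 Absolute regularity

Since $\sum_{a,b\ge0}p_{a+b+n}=\nu_n$, the upper bound in (4) follows from (1).

For the lower bound we use storms shared by past and future, as Dombry and Eyi-Minko (2012, Theorem 3.1) do at the level of point processes. Take a finite set of pairs $(a,b)$ whose weights $p_{a+b+n}$ sum to $\nu>0$, and let $N$ count those for which $Y_1(-a)=Y_2(n+b)$.

A pair of weight $p$ is tied with probability $p/(2-p)\in[p/2,p]$. Almost surely, two pairs with the same $a$ are not both tied. A tie fixes the delay of the highest storm at $(1,-a)$, and these delays are independent for different $a$. Hence $\mathrm EN\ge\nu/2$ and $\mathrm EN^2\le\nu+\nu^2$, so
$$\Pr(N\ge1)\ge\frac{\nu}{4(1+\nu)}\ge\frac18\min(1,\nu).$$
Under the product of the laws of past and future, ties have probability zero. Letting $\nu\uparrow\nu_n$ proves (4), and completes the proof of Theorem 1. $\square$

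#### A.6 Proof of Theorem 2

Here $\bar F(m)\asymp m^{-\gamma}$, and $\psi(u)\asymp u^{-1/(1+\gamma)}$ uniformly for $u\le1$. The order of $\beta(n)$ follows from (4).

Suppose that $\kappa>0$. We have $\min\{1,11/\psi(u)\}\le Cu^{1/(1+\gamma)}$ for all $u>0$, where $C$ denotes a constant that may change between occurrences. Thus (10) gives
$$\alpha(n)\le\epsilon+C\epsilon^{-1/(1+\gamma)}\sum_{m\ge n-1}m^{-\gamma(2+\gamma)/(1+\gamma)}\le\epsilon+C\epsilon^{-1/(1+\gamma)}n^{-\kappa(2+\gamma)/(1+\gamma)}.$$
Taking $\epsilon=n^{-\kappa}$ yields $\alpha(n)\le Cn^{-\kappa}$.

For the lower bounds, apply Lemma 7 with $(u_a,y_a)=(u,y)$ for $n\le a\le2n$, and $y_a=0$ otherwise. Its hypotheses hold when the three quantities
$$yu^{-1/(1+\gamma)},\qquad nyu,\qquad n^{1-\gamma}y$$
are below a sufficiently small constant. It then bounds $\alpha(n)$ below by a positive multiple of $n^{1-\gamma}y$.

- If $\kappa\ge0$, take $u=n^{-(1+\gamma)/(2+\gamma)}$ and $y=cn^{-1/(2+\gamma)}$, with $c$ small. The three quantities are $c$, $c$ and $cn^{-\kappa}$.
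- If $\kappa<0$, take $u=n^{-\gamma}$ and $y=cn^{\gamma-1}$. They are $cn^{\kappa(2+\gamma)/(1+\gamma)}$, $c$ and $c$.

In both cases $\alpha(n)$ is at least a positive multiple of $\min(1,n^{-\kappa})$. $\square$

### B Proofs of Theorem 3 and Proposition 4

*Proof of Theorem 3(i).* The argument is similar in spirit to the maximal correlation bounds for Lévy processes of Chang and Chen (2024).

Independence in time gives $\chi_{ss}(h)=0$ for $h\ne0$. By homogeneity, $\mu$-almost every storm is then positive at most once at each station, and so at no more than three points. Dominated convergence gives
$$\eta_n=\max_s\mu\{\phi_s(0)>1,\ \phi_{s'}(t)>0\text{ for some }s'\text{ and some }|t|\ge n\}\to0.$$

Attach independent uniform marks $y\in(0,1)$ to the storms, and apply (6) to past and future indicators $f$ and $g$. The integrand $h_y(\phi)=\mathrm E(D_{\phi,y}f\mid\mathcal G_y)$ depends on $\phi$ only through its restriction to the past. Only storms that hit both past and future contribute to the covariance. Each of these has exactly one point in the past or exactly one in the future.

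Consider storms whose only past point is $(s,t)$, with height $x$ there. By homogeneity, those that reach the future have intensity at most $\eta_nx^{-2}dx$. Those that hit nothing else have intensity $c_sx^{-2}dx$, and both kinds have the same $h_y(\phi)$.

Let $c=\min_sc_s$. The expected integral of $h_y(\phi)^2$ over contributing storms with one past point is therefore at most $(\eta_n/c)\operatorname{var}f$. By the Cauchy–Schwarz inequality, these storms contribute at most $(\eta_n/c)^{1/2}/4$ to (6). The remaining storms are treated in the same way using the future, so $\alpha(n)\le(\eta_n/c)^{1/2}/2\to0$. $\square$

*Proof of Theorem 3(ii).* Each station of $Z^*$ is independent in time, so each station of $Z$ is $m$-dependent. The storms of $wZ^*$ have intensity $wp_\ell\xi^{-2}d\xi$.

Consider the pairs $(i,\ell)$ with $\ell>m$, $i+\ell\le0$ and $i+2\ell\ge n$. Each large $\ell$ occurs in $\ell-n+1$ of them, so their weights $p_\ell$ have infinite sum. We can therefore choose a finite set $\mathcal C$ of such pairs for which
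$$x=w\sum_{\mathcal C}p_\ell\big/\log2$$
is arbitrarily large. Let $H$ be the event that some storm of $wZ^*$ with $(i,\ell)\in\mathcal C$ is higher than $x$. Then $\Pr(H)=1/2$. Define the past and future events
$$A=\bigcup_{\mathcal C}\{Z_1(i)=Z_2(i+\ell)>x\},\qquad B=\bigcup_{\mathcal C}\{Z_3(i+2\ell)=Z_4(i+3\ell)>x\}.$$

Almost surely, distinct storms never take equal positive values, and no storm of $Z^0$ hits two times more than $m$ apart. Hence $A$ and $B$ are contained in $H$, up to null sets.

Conversely, a storm counted in $H$ causes both $A$ and $B$ unless it is exceeded at one of its four points. By Mecke's formula, the expected number so exceeded is at most $(4\log2)/x$. Thus
$$\alpha(n)\ge\tfrac12-(4\log2)/x-\tfrac14,$$
and we let $x\to\infty$. $\square$

*Proof of Proposition 4.* The multipliers have mean one, so each station still records independent unit Fréchet variables. The two heights of one storm have a joint density, as do the heights of two distinct storms. Mecke's formula then gives the bivariate densities.

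Fix $n$, let $N=8^k\ge4n$, and put
$$I=\{-N/2,\ldots,-N/4-1\},\qquad d=1/20,\qquad x=|I|2^{-k}/d.$$
Let $A$ be the event that, for some $i\in I$,
$$Z_1(i)>x\quad\text{and}\quad Z_2(i+8^j)\le x/2\quad(1\le j<k).$$
Let $B$ be the event that, for some $i\in I$,
$$Z_2(i+N)>x/2\quad\text{and}\quad Z_1(i+N-8^j)\le x/3\quad(1\le j<k).$$
Then $A$ is a past event and $B$ is a future event.

In either event, the storm responsible for the large value must have delay at least $N$, since a shorter delay would violate one of the upper bounds. As $\Pr(L\ge N)=2^{1-k}$, we get $\Pr(A)\le2d$ and $\Pr(B)\le4d$.

The number of storms with $i\in I$, delay $N$ and $\xi>x$ is Poisson with mean $d$. Each causes both events unless one of its $2(k-1)$ upper bounds fails. By Mecke's formula, the expected number of storms for which this happens is at most $5kd/x$, which tends to zero as $k\to\infty$. Therefore $\alpha(n)\ge1-e^{-d}-8d^2>1/40$. $\square$

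### C Proof of Theorem 5

We first show that, for a constant $C$ not depending on $U$ or $T$,
$$\operatorname{var}\Big(\sum_{t=1}^TU_t\Big)\le CT\,\|U_0\|_{2+\delta}^2.\tag{11}$$
The bound counts the times at which one storm attains the maximum, that is, the size of a cell in the sense of Dombry and Kabluchko (2018).

Adding a storm $\phi$ replaces $Z$ by the pointwise maximum $Z\vee\phi$, so
$$|D_\phi U_t|\le\{|U_t(Z\vee\phi)|+|U_t(Z)|\}\sum_{s=1}^S\sum_{j=0}^K1\{\phi_s(t+j)>Z_s(t+j)\}.$$
By the Poincaré and Minkowski inequalities, it suffices to treat one pair $(s,j)$ at a time.

Write $\phi_t=\phi_s(t+j)$ and $Y_t=1/Z_s(t+j)$, and put $I_t=1\{\phi_tY_t>1\}$ and $I=\sum_{t\in\mathbb Z}I_t$. Let $H_t$ be either $|U_t(Z\vee\phi)|$ or $|U_t(Z)|$. The Cauchy–Schwarz inequality and shift invariance give
$$\mathrm E\int\Big(\sum_{t=1}^TH_tI_t\Big)^2d\mu\le T\,\mathrm E\int H_0^2\,I_0I\,d\mu.\tag{12}$$

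Suppose first that $H_0=|U_0(Z)|$, which does not involve $\phi$. By homogeneity,
$$\int I_0I\,d\mu\le\sum_t\chi_{ss}(t)(Y_0+Y_t),\qquad\sum_t\chi_{ss}(t)=\int_{\{\phi_s(0)>1\}}N_s\,d\mu\le C_s.$$
The first integral thus has $L^q$ norm at most $2C_s\|Y_0\|_q<\infty$. Hölder's inequality, with exponents $(2+\delta)/2$ and $q$, bounds (12) as required.

Now let $H_0=|U_0(Z\vee\phi)|$. Exactly one storm attains $Z_s(j)$, so Mecke's formula gives
$$\mathrm E\int H_0^{2+\delta}I_0\,d\mu=\mathrm E|U_0|^{2+\delta}.$$
By Hölder's inequality, it remains to show that $I_0I\in L^q(\Pr\times\mu)$. Since $I_t\le\sum_{k\ge1}1\{k\phi_t>1,\ Y_t>k-1\}$,
$$I_0I\le\sum_{k,k'\ge1}\ \sum_t1\{m\phi_0>1,\ m\phi_t>1\}\,1\{Y_0>k-1,\ Y_t>k'-1\},$$
where $m=\max(k,k')$. The last event has probability at most $e^{-(m-1)}$. For fixed $\phi$, the inner sum therefore has $L^q(\Pr)$ norm at most $e^{-(m-1)/q}\,1\{m\phi_0>1\}N_s(m\phi)$. Integrating over $\phi$ and using homogeneity, we obtain
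$$\|I_0I\|_q\le\sum_{m\ge1}(2m-1)\,e^{-(m-1)/q}\,(mC_s)^{1/q}<\infty.$$
This proves (11).

Applied to bounded functions, (11) shows that their time averages converge to constants, so $Z$ is ergodic.

Next consider finitely many indicators of the form $1\{Z_s(t+j)\le z_{s,j}\text{ for all }s,j\}$. They are decreasing functions of $\Pi$, so by the Harris–FKG inequality they form a stationary associated sequence of random vectors. Their covariances are non-negative, and (11) applied to their sum shows that the covariances are summable. A stationary, associated, square-integrable vector sequence with summable covariances satisfies the multivariate central limit theorem (Newman, 1980; Burton et al., 1986). The conclusions of the theorem therefore hold for linear combinations of these indicators.

Such combinations are dense in the $L^{2+\delta}$ space of functions of $Z(0),\ldots,Z(K)$. By (11), approximating $U_0$ in $L^{2+\delta}$ approximates the centred, normalized sums in $L^2$, uniformly in $T$. Convergence of the variance and the normal limit thus extend to every $U$ as in the theorem.

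Finally, for $t\ne0$,
$$\alpha_s(|t|)\ge\Pr\{Z_s(0)\le1,\ Z_s(t)\le1\}-e^{-2}=e^{-2}\{e^{\chi_{ss}(t)}-1\}\ge e^{-2}\chi_{ss}(t).$$
Minkowski's inequality, applied to $N_s=\sum_t1\{\phi_s(t)>1\}$, gives
$$C_s^{1/q}\le\sum_t\chi_{ss}(t)^{1/q}\le1+2e^{2/q}\sum_{n\ge1}\alpha_s(n)^{\delta/(2+\delta)},$$
which proves the last assertion. $\square$
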